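# A Level-Set Proof of a Generalization Bound for Deep Learning in Inverse Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amjad, Sokolić and Rodrigues bounded the generalization error of a deep neural network regressor in terms of its weight norms and a covering number of the sample space. We give a short, self-contained proof of their bound, with the same constants. Each level set of the loss is enclosed in a union of covering balls, and the resulting inequality is integrated over the levels. The proof needs no partition of the sample space, conditional expectations or multinomial concentration inequality, and it does not use Hoeffding's lemma.**

## I. Introduction

Many measurement processes in signal and image processing take the form

$$\mathbf y=\mathbf A\mathbf x+\mathbf e, \tag{1}$$

with an unknown signal $\mathbf x\in\mathcal X\subseteq\mathbb R^{N_x}$, a measurement $\mathbf y\in\mathcal Y\subseteq\mathbb R^{N_y}$, a matrix $\mathbf A$ and noise $\mathbf e$. One way to recover $\mathbf x$ is to train a deep neural network (DNN) on example pairs $(\mathbf x,\mathbf y)$. The main theorem of Amjad, Sokolić and Rodrigues [1, Theorem 3] bounds the gap between the training error and the expected error of such a network.

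Their proof invokes a Jacobian estimate from [2] and the robustness theorem of Xu and Mannor [3]. Later treatments [4], [5] use the same framework, and Kawaguchi et al. [6] refine it through more elaborate multinomial estimates. The simplest earlier proof known to us is still the one obtained from [3]. It turns a cover into a partition, compares the loss with its conditional mean on each cell, and controls the $\ell_1$ deviation of the cell frequencies by the Bretagnolle–Huber–Carol inequality [7, Proposition A.6.6].

We ask the following question:

- *Can the same bound be proved from first principles, without passing through the cell frequencies?*

It can, by two observations: (i) with high probability, no union of covering balls is badly under-represented in the training set; and (ii) each level set of the loss lies inside such a union, which in turn lies inside a slightly lower level set.

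The tools are classical, and our contribution is to combine them into a direct proof. A union bound over subsets also underlies the Bretagnolle–Huber–Carol inequality. Our lower-tail estimate is the elementary one found, for example, in Maurer [8]. Integrating over level sets and then reflecting the function is a standard device for the Prokhorov metric [9, Chapter 3], and Dudley [10] used covering numbers to study empirical measures in that metric. Xu and Mannor also compare the quantiles of training and test losses [3], again starting from the multinomial inequality.

Section II fixes the notation and Section III contains the whole proof. Section IV applies it to sparse approximation, and Section V concludes.

## II. Setup

We work in the setting of [1]. The sets $\mathcal X$ and $\mathcal Y$ are compact, and the sample space $\mathcal D=\mathcal X\times\mathcal Y$ carries the metric

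$$\rho(\mathbf s,\mathbf s')=\max\{\|\mathbf x-\mathbf x'\|_2,\|\mathbf y-\mathbf y'\|_2\},$$

where $\mathbf s=(\mathbf x,\mathbf y)$ and $\mathbf s'=(\mathbf x',\mathbf y')$. We write $\mathcal N(r;\mathcal D,\rho)$ for the least number of balls of radius $r$ that cover $\mathcal D$.

The training set $\mathcal S=(\mathbf s_1,\dots,\mathbf s_m)$ is drawn i.i.d. from a Borel probability measure $\mu$ on $\mathcal D$. Its empirical measure is $\mu_{\mathcal S}(U)=\frac1m\sum_{i}\mathbf 1_U(\mathbf s_i)$.

The regressor $\Xi_{\mathcal S}:\mathcal Y\to\mathcal X$ is a composition of $d$ layers $\mathbf z\mapsto[\mathbf W_i\mathbf z+\mathbf b_i]_\sigma$, whose weights and biases may depend on $\mathcal S$ in any way. We put

$$P=\prod_{i=1}^d\|\mathbf W_i\|_F .$$

Each activation $[\cdot]_\sigma$ is 1-Lipschitz in the $\ell_2$ norm. This includes all the activations listed in [1]. ReLU, the hyperbolic tangent and the sigmoid act coordinatewise with slopes in $[0,1]$. The derivative of softmax, at a point where its value is $\mathbf q$, is the symmetric matrix with quadratic form $\sum_jq_jv_j^2-(\sum_jq_jv_j)^2\in[0,\|\mathbf v\|_2^2]$.

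The $\ell_2$ loss of the trained network and its maximum are

$$f(\mathbf s)=\|\Xi_{\mathcal S}(\mathbf y)-\mathbf x\|_2,\qquad M(\mathcal S)=\max_{\mathcal D}f\le\operatorname{diam}\mathcal X. \tag{2}$$

The constant $M(\mathcal S)$ is left unspecified in [1]. Our choice is that of [6], and it is no larger than the uniform loss bound used in [3]. The generalization error is

$$GE(\Xi_{\mathcal S})=\Big|\int f\,d\mu-\int f\,d\mu_{\mathcal S}\Big|. \tag{3}$$

We take the failure probability $\zeta$ in $(0,1)$, since there is nothing to prove for $\zeta\ge1$.

## III. Generalization Error Bounds: General Case

The network enters only through the familiar layer-by-layer Lipschitz estimate (see, e.g., [11]).

**Theorem 1.** *(Lipschitz Loss) For all $\mathbf s,\mathbf s'\in\mathcal D$,*

$$|f(\mathbf s)-f(\mathbf s')|\le\|\mathbf x-\mathbf x'\|_2+P\|\mathbf y-\mathbf y'\|_2 .$$

*Proof:* By Cauchy–Schwarz, $\|\mathbf W_i\mathbf v\|_2\le\|\mathbf W_i\|_F\|\mathbf v\|_2$. Hence layer $i$ is $\|\mathbf W_i\|_F$-Lipschitz and $\Xi_{\mathcal S}$ is $P$-Lipschitz. Now apply the triangle inequality to (2). ∎

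The next theorem holds on any probability space $(\mathcal D,\mu)$. We say that $g$ *varies by at most $\epsilon$* on a set $B$ if $|g(\mathbf s)-g(\mathbf s')|\le\epsilon$ for all $\mathbf s,\mathbf s'\in B$.

**Theorem 2.** *(Level Sets) Fix measurable sets $B_1,\dots,B_K$, possibly overlapping, that cover $\mathcal D$, and let*

$$t=\sqrt{\frac{2K\log2+2\log(1/\zeta)}{m}} .$$

*With probability at least $1-\zeta$, the inequality*

$$\Big|\int g\,d\mu-\int g\,d\mu_{\mathcal S}\Big|\le\epsilon+Mt$$

*holds simultaneously for all $M,\epsilon\ge0$ and all measurable $g:\mathcal D\to[0,M]$ that vary by at most $\epsilon$ on each $B_j$.*

*Proof:* *Step 1: no union is under-represented.* Fix a measurable set $U$ and let $p=\mu(U)$. Since $e^{-t}\le1-t+t^2/2$,

$$\mathbb E\,e^{-t\mathbf 1_U(\mathbf s_i)}=1-p+pe^{-t}\le1-pt+t^2/2\le e^{-pt+t^2/2}.$$

Markov's inequality and independence then give

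$$\Pr\{\mu_{\mathcal S}(U)\le p-t\}\le e^{mt(p-t)}\big(e^{-pt+t^2/2}\big)^m=e^{-mt^2/2}=2^{-K}\zeta. \tag{4}$$

There are at most $2^K$ unions of the sets $B_j$, counting the empty one. So with probability at least $1-\zeta$,

$$\mu(U)\le\mu_{\mathcal S}(U)+t\quad\text{for every such union }U. \tag{5}$$

*Step 2: integrate over the levels.* Assume (5). Given $g$ and a level $u$, let $U$ be the union of those $B_j$ that meet $\{g>u\}$. The $B_j$ cover $\mathcal D$ and $g$ varies by at most $\epsilon$ on each, so

$$\{g>u\}\subseteq U\subseteq\{g+\epsilon>u\}. \tag{6}$$

Thus $\mu\{g>u\}\le\mu_{\mathcal S}\{g+\epsilon>u\}+t$ by (5). The mean of a nonnegative function is the integral of its tail probabilities, and therefore

$$\int g\,d\mu=\int_0^M\mu\{g>u\}\,du\le\int(g+\epsilon)\,d\mu_{\mathcal S}+Mt .$$

The same inequality for $M-g$ gives the other direction. ∎

We can now read off the main theorem of [1].

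**Theorem 3.** *(GE Bound) For every $\psi>0$, with probability at least $1-\zeta$, a $d$-layer DNN regressor trained on $m$ i.i.d. samples satisfies*

$$GE(\Xi_{\mathcal S})\le\Big(1+\prod_{i=1}^d\|\mathbf W_i\|_F\Big)\psi+M(\mathcal S)\sqrt{\frac{2\mathcal N(\psi/2;\mathcal D,\rho)\log2+2\log(1/\zeta)}{m}} . \tag{7}$$

*Proof:* Cover the compact space $\mathcal D$ by $\mathcal N(\psi/2;\mathcal D,\rho)$ balls of radius $\psi/2$. By Theorem 1, $f$ varies by at most $(1+P)\psi$ on each ball. Apply Theorem 2 with $g=f$. Its conclusion is simultaneous in $g$, $\epsilon$ and $M$, so all three may depend on $\mathcal S$. ∎

Table I compares this argument with the earlier one, after the inequality cited there is expanded into its usual proof.

TABLE I. The two routes from a Lipschitz loss to (7).

| Task | Route through [3] and [7] | This paper |
|---|---|---|
| Prepare the cover | Make the balls disjoint | Not needed |
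| Pass from losses to sets | Insert conditional cell means, split the error, and bound each part | Integrate (6) |
| Handle the cell frequencies | Rewrite their $\ell_1$ deviation as a maximum over subsets | Not needed |
| Treat one set | Hoeffding's inequality, via Hoeffding's lemma | $e^{-t}\le1-t+t^2/2$ and Markov's inequality |
| Treat all sets | Union bound over $2^K$ sets | The same |

The crude estimate (4) suffices because Step 2 only needs set probabilities to accuracy $t$. Bounding the $\ell_1$ deviation by $t$, as in [3], requires accuracy $t/2$, and hence the sharp exponent in Hoeffding's inequality. Centering the loss would recover this factor in the earlier proof, but the first three rows of the table would remain.

The simplification costs no generality. The second inclusion in (6) is used only under $\mu_{\mathcal S}$, that is, only at training points. It is therefore enough that $|g(\mathbf s_i)-g(\mathbf s)|\le\epsilon$ whenever a training point $\mathbf s_i$ and a point $\mathbf s$ lie in a common $B_j$. When the $B_j$ are disjoint and $g$ is the loss, this is the definition of $(K,\epsilon)$-robustness. So the same two steps also prove Xu and Mannor's general bound for i.i.d. samples.

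## IV. Generalization Error Bounds for Inverse Problems

We now return to (1), under the sparse model of [1]:

- The signal set is $\mathcal X=\{\mathbf x:\|\mathbf x\|_0\le k,\ \|\mathbf x\|_2\le1\}$, where $1\le k\le N_x$.
- The noise is bounded by $\eta$, so that $\mu$ is carried by $\mathcal D_\eta=\{(\mathbf x,\mathbf y)\in\mathcal D:\|\mathbf y-\mathbf A\mathbf x\|_2\le\eta\}$.
- The map $\mathbf A$ is $L$-Lipschitz on $\mathcal X$.

**Corollary 1.** *For every $\delta>0$, with probability at least $1-\zeta$,*

$$GE(\Xi_{\mathcal S})\le\delta+P(L\delta+2\eta)+M(\mathcal S)\sqrt{\frac{2\left(\frac{N_xe}{k}\right)^k\left(1+\frac4\delta\right)^k\log2+2\log(1/\zeta)}{m}} . \tag{8}$$

*Proof:* In the unit ball of $\mathbb R^k$, take a maximal set of points at mutual distances greater than $\delta/2$. The closed balls of radius $\delta/2$ about these points cover the unit ball. Those of radius $\delta/4$ are disjoint and lie in a ball of radius $1+\delta/4$, so by volume there are at most $(1+4/\delta)^k$ points. Doing this for each of the $\binom{N_x}{k}\le(N_xe/k)^k$ supports gives points $\mathbf x_j$ whose $\delta/2$-balls cover $\mathcal X$.

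The sets $B_j=\{(\mathbf x,\mathbf y)\in\mathcal D_\eta:\|\mathbf x-\mathbf x_j\|_2\le\delta/2\}$ cover $\mathcal D_\eta$. Two points of the same $B_j$ satisfy $\|\mathbf x-\mathbf x'\|_2\le\delta$ and $\|\mathbf y-\mathbf y'\|_2\le L\delta+2\eta$. By Theorem 1, $f$ varies by at most $\delta+P(L\delta+2\eta)$ on each $B_j$. Apply Theorem 2 on $\mathcal D_\eta$. ∎

Whenever $\delta\le L\delta+2\eta$, and in particular when $L\ge1$, the first two terms of (8) sum to at most $(1+P)(L\delta+2\eta)$. This is the expression in [1, Corollary 2]. A bound of the form (8), with Jacobian norms in place of weight norms, appears in [5].

The last term of (8) tends to zero when $m\delta^k\to\infty$, and this condition should replace the choice $\delta=o(m^{-1/k})$ printed in [1]. For example, suppose $P\le1$ and fix $\zeta$ and the model parameters. Since $M(\mathcal S)\le2$, taking $\delta=m^{-1/(k+2)}$ gives

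$$GE(\Xi_{\mathcal S})\le2\eta+O\big(m^{-1/(k+2)}\big)$$

with probability at least $1-\zeta$.

## V. Conclusions

The generalization bound of [1] follows from a single one-sided event, namely that the training set under-represents no union of covering balls by more than $t$. A second-order Taylor bound shows that this event is likely, and one integration over level sets gives the theorem with its original constants. The same argument covers general robust algorithms and sparse inverse problems.
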